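\documentclass[10pt,final,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Tracking Bound for Online Optimistic Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Li and Xie's tracking bound for approximate online optimistic policy iteration in abstract dynamic programming. The proof follows one scalar potential along the actual iterates. The potential dominates the tracking error, contracts under a greedy step, and does not increase under an evaluation step, so the bound comes from a single linear recursion. Neither coupled error recursions nor a shifted copy of the algorithm is needed. The result has a smaller error constant than the original and uses a weaker drift hypothesis. The same proof also covers monotone contractions that are not semilinear. Two initial-condition constants in the printed theorem need correction, as a one-state example shows.
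\end{abstract}

\section{Introduction}\label{s1}

Optimistic, or modified, policy iteration (PI) alternates a greedy choice of policy with finitely many evaluation steps \cite{puterman}. It has value iteration and ordinary PI as its extreme cases, and it can be formulated in the contractive models of abstract dynamic programming (DP) \cite{denardo,bertsekas}. Li and Xie \cite{lixie} allowed the DP mapping to vary with time and estimated how closely several algorithms track the moving optimum. We take their Theorem~5 as their main theorem. It treats partial evaluation, evaluation errors, improvement errors and drift together, and its proof occupies their appendix.

The difficulty is that, with more than one evaluation step, the update of the cost function need not be a contraction in any norm \cite[Prop.~1]{ampi}. We know of two ways to obtain the sharp error bound for a static model.

The first is due to Scherrer and Thiery \cite{thiery}, and is used in \cite{ampi,lesner}, in \cite[Sec.~2.5.2]{bertsekas} and in \cite{lixie}. It follows three sequences: a Bellman residual, a distance to the optimal cost, and a distance to the cost of the current policy. One solves a recursion for the residual, substitutes the solution into the estimates for the other two, and then solves a second recursion.

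The second, and the simplest earlier proof known to us, is the invariance argument of Efroni, Dalal, Scherrer and Mannor \cite{efroni} for static Markovian decision problems. It shifts the initial function and every evaluation error by suitable constants. One checks that the shifted process generates the same policies, shows that it satisfies a monotonicity condition at every iteration, and then estimates its distance to the optimum.

Here we apply to the unmodified iterates the potential
\begin{align*}
\sup(J-J^*)+\frac{\sup(T_\mu J-J)}{1-\alpha},
\end{align*}
written for the moment without weights or time indices. Its ingredients are known. The function $J+\sup(T_\mu J-J)/(1-\alpha)$ is the classical upper bound on the cost of $\mu$ that goes back to MacQueen \cite{macqueen}. It is also the initial shift in \cite[p.~46]{ndp} and \cite{efroni}, and the latter work is the closest to ours. The two summands correspond to two of the three sequences in \cite{thiery}. The contribution is the observation that their sum obeys a one-step contraction inequality for every $J$, whatever the sign of the residual. This removes both the coupled recursions and the auxiliary process. The only outside result used in the proofs is Banach's fixed point theorem.

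Section \ref{s2} describes the model and proves the one lemma that is needed. Section \ref{s3} proves the tracking bound and recovers Theorem~5 of \cite{lixie}, with two necessary corrections, as well as Theorems~2 and~3 of that paper. Section \ref{s4} gives two examples, and Section \ref{s5} concludes. The Appendix compares our constants with those of \cite{lixie}.

\section{Problem Formulation}\label{s2}

We keep the notation of \cite{lixie}. Each state $x\in X$ has a nonempty control set $U(x)$, and $\mathcal{M}$ is the set of policies, that is, maps $\mu$ with $\mu(x)\in U(x)$. Fix a weight $\nu:X\to(0,\infty)$. Let $\mathcal{B}(X)$ be the Banach space of real functions with $\|J\|:=\sup_x|J(x)|/\nu(x)<\infty$, ordered pointwise. At time $k\in\mathbb{N}=\{0,1,\ldots\}$, a mapping $H_k$ defines
\begin{align*}
(T_{k,\mu}J)(x)&:=H_k(x,\mu(x),J),\\
(T_kJ)(x)&:=\inf_{\mu\in\mathcal{M}}(T_{k,\mu}J)(x),
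\end{align*}
and these operators are assumed to map $\mathcal{B}(X)$ into itself.

Put $M(y):=\sup_x y(x)/\nu(x)$. The functional $M$ is monotone and subadditive, and $M(y)\le\|y\|$, with equality if $y\ge0$. In particular, $|M(y)-M(z)|\le\|y-z\|$.

\begin{assumption}[Semilinear Monotonic Contraction]\label{a1}
There is $\alpha\in(0,1)$ such that, for all $k$, $\mu$ and $J,J'\in\mathcal{B}(X)$,
\begin{align}
M(T_{k,\mu}J-T_{k,\mu}J')\le\alpha M(J-J').\label{con}
\end{align}
\end{assumption}

Inequality (\ref{con}) says that $T_{k,\mu}J\le T_{k,\mu}J'+\alpha M(J-J')\nu$. Taking the infimum over $\mu$ shows that $T_k$ satisfies it too. Hence $T_{k,\mu}$ and $T_k$ are monotone $\alpha$-contractions, with unique fixed points $J_{k,\mu}$ and $J_k^*$. Iterating $T_kJ_{k,\mu}\le J_{k,\mu}$ gives $J_k^*\le J_{k,\mu}$.

\begin{assumption}[Bounded Drift]\label{a2}
There are $\eta_2,\eta_3\ge0$ such that, for all $k$, $\mu$ and $J\in\mathcal{B}(X)$,
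\begin{align*}
\|T_{k,\mu}J-T_{k+1,\mu}J\|\le\eta_2,\quad\|J_k^*-J_{k+1}^*\|\le\eta_3.
\end{align*}
\end{assumption}

\begin{remark}\label{r1}
Both assumptions follow from the hypotheses of \cite[Theorem~5]{lixie}. That theorem allows a modulus $\alpha_k$ in (\ref{con}), but this is no more general. Indeed, (\ref{con}) applied to $J+c\nu$ and $J$ in both orders gives $T_{k,\mu}(J+c\nu)=T_{k,\mu}J+\alpha_kc\nu$. Letting $c\to\infty$ in Assumption \ref{a2} then forces $\alpha_k=\alpha_{k+1}$. The drift bound on higher powers of $T_{k,\mu}$, also assumed in \cite{lixie}, will not be needed.
\end{remark}

Define the potential
\begin{align}
\Phi_{k,\mu}(J):=M(J-J_k^*)+\frac{M(T_{k,\mu}J-J)}{1-\alpha}.\label{pot}
\end{align}
Its two terms are Lipschitz in $J$ with constants $1$ and $(1+\alpha)/(1-\alpha)$, so
\begin{align}
|\Phi_{k,\mu}(J)-\Phi_{k,\mu}(J')|\le\frac{2\|J-J'\|}{1-\alpha}.\label{lip}
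\end{align}

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, the following hold for all $k\in\mathbb{N}$, $\mu,\pi\in\mathcal{M}$ and $J\in\mathcal{B}(X)$.
\begin{enumerate}
\item[(a)] $\Phi_{k,\mu}(T_{k,\mu}J)\le\Phi_{k,\mu}(J)$.
\item[(b)] $\|J_{k,\mu}-J_k^*\|=\Phi_{k,\mu}(J_{k,\mu})\le\Phi_{k,\mu}(J)$.
\item[(c)] If $\|T_{k,\mu}J-T_kJ\|\le\epsilon$, then
\begin{align*}
\Phi_{k,\mu}(T_{k,\mu}J)\le\alpha\Phi_{k,\pi}(J)+\frac{\epsilon}{1-\alpha}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Omit the index $k$. By (\ref{con}),
\begin{align}
\Phi_\mu(T_\mu J)\le M(T_\mu J-J^*)+\frac{\alpha M(T_\mu J-J)}{1-\alpha}.\label{key}
\end{align}
For (a), insert $M(T_\mu J-J^*)\le M(J-J^*)+M(T_\mu J-J)$ into (\ref{key}). The equality in (b) holds because $T_\mu J_\mu=J_\mu\ge J^*$. The inequality follows from (a) and (\ref{lip}), since $T_\mu^nJ\to J_\mu$. For (c), use $TJ^*=J^*$ and $TJ\le T_\pi J$ to get
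\begin{align*}
M(T_\mu J-J^*)&\le\epsilon+\alpha M(J-J^*),\\
M(T_\mu J-J)&\le\epsilon+M(T_\pi J-J),
\end{align*}
and insert these into (\ref{key}).
\end{proof}

\section{Synchronous Online Policy Iteration}\label{s3}

This section first treats the optimistic algorithm, then removes semilinearity, and finally turns to ordinary PI.

\subsection{Approximate Online Optimistic Policy Iteration}

Given $J_0\in\mathcal{B}(X)$ and integers $m_k\ge1$, the algorithm of \cite{lixie} produces policies and cost functions such that, for $k\ge1$,
\begin{subequations}\label{alg}
\begin{align}
&\|T_{k-1,\mu_k}J_{k-1}-T_{k-1}J_{k-1}\|\le\epsilon,\label{alga}\\
&\|J_k-V_k\|\le\delta,\quad\text{where }V_k:=T_{k-1,\mu_k}^{m_k}J_{k-1}.\label{algb}
\end{align}
\end{subequations}
Its tracking error is bounded as follows.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, the policies in (\ref{alg}) satisfy, for all $k\ge1$,
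\begin{align}
\|J_{k,\mu_k}-J_k^*\|\le\alpha^{k-1}\Phi_{1,\mu_1}(V_1)+(1-\alpha^{k-1})E,\label{main}
\end{align}
where
\begin{align*}
E:=\frac{\epsilon+2\alpha\delta+\eta_2}{(1-\alpha)^2}+\frac{\eta_3}{1-\alpha}.
\end{align*}
\end{theorem}

\begin{proof}
By Assumption \ref{a2}, replacing $k$ by $k+1$ in (\ref{pot}) adds at most $d:=\eta_3+\eta_2/(1-\alpha)$. Using this, Lemma \ref{l1}(a), Lemma \ref{l1}(c) and (\ref{lip}), in that order, we obtain
\begin{align*}
\Phi_{k+1,\mu_{k+1}}(V_{k+1})
&\le\Phi_{k,\mu_{k+1}}(V_{k+1})+d\\
&\le\Phi_{k,\mu_{k+1}}(T_{k,\mu_{k+1}}J_k)+d\\
&\le\alpha\Phi_{k,\mu_k}(J_k)+\frac{\epsilon}{1-\alpha}+d\\
&\le\alpha\Phi_{k,\mu_k}(V_k)+\frac{\epsilon+2\alpha\delta}{1-\alpha}+d.
\end{align*}
The additive constant equals $(1-\alpha)E$. Iterating and applying Lemma \ref{l1}(b) gives (\ref{main}).
\end{proof}

\begin{remark}\label{r2}
The constant $E$ does not involve the $m_k$. Its coefficient of $\eta_2$ is $1/(1-\alpha)^2$, against at least $(1+2\alpha)/(1-\alpha)^2$ in \cite{lixie}. In the static example of Lesner and Scherrer \cite[Theorem~3, $\ell=1$]{lesner}, one has $\epsilon=0$ and $\Phi_{1,\mu_1}(V_1)=0$, and the error is $2(\alpha-\alpha^k)\delta/(1-\alpha)^2$. Thus (\ref{main}) can be an equality for every $k$.
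\end{remark}

To state the bound in the form used by Li and Xie, set $m_d:=\min_km_k$, $m_s:=\sup_km_k$ (with $\alpha^\infty=0$), $\beta:=\alpha^{m_d}$, $\sigma_k:=\sum_{l=1}^km_l$, and
\begin{align*}
r&:=M(T_{1,\mu_1}J_0-J_0),\quad t:=M(T_{1,\mu_1}^{m_1}J_0-J_1^*),\\
c_1&:=\frac{\alpha-\alpha^{m_s}}{1-\alpha}\max\{r,0\},\\
\varepsilon_1&:=\epsilon+(1+\alpha)\delta+(2+\alpha)\eta_2,\\
\varepsilon_2&:=\frac{(\alpha-\alpha^{m_s})\varepsilon_1}{(1-\alpha)(1-\beta)}+\epsilon+\eta_2+\eta_3+\alpha(\delta+\eta_2).
\end{align*}

\begin{theorem}[Theorem 5 of \cite{lixie}, corrected]\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, the policies in (\ref{alg}) satisfy, for all $k\ge1$,
\begin{align}
\|J_{k,\mu_k}-J_k^*\|&\le\frac{\alpha^{\sigma_k}r}{1-\alpha}+\alpha^{k-1}t\nonumber\\
&\quad+\frac{c_1\beta^{\lceil k/2\rceil}}{1-\beta}+\frac{c_1\beta\alpha^{\lfloor k/2\rfloor}}{1-\alpha}\nonumber\\
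&\quad+\frac{\alpha^{m_k}\varepsilon_1}{(1-\alpha)(1-\beta)}+\frac{\varepsilon_2}{1-\alpha}.\label{lx}
\end{align}
\end{theorem}

\begin{proof}
It remains only to express the initial potential in terms of $r$ and $t$ and to compare constants. This is done in the Appendix.
\end{proof}

\begin{remark}\label{r3}
The statement printed in \cite{lixie} differs from Theorem \ref{t2} in two places. It has $t':=M(T_{1,\mu_1}J_0-J_1^*)$ in place of $t$, although the quantity $M_{t,1}$ in its proof is $t$. It also has $r$ in place of $\max\{r,0\}$ in $c_1$, although its proof uses $\alpha^{\sigma_k}r\le\beta^kr$, which in general needs $r\ge0$. Example \ref{e1} shows that the inequality is false if either correction is omitted. Neither correction affects the asymptotic bound. If one prefers to keep $t'$, the first four terms of (\ref{lx}) may be replaced by $\alpha^{k-1}t'+\alpha^kr/(1-\alpha)$, as the Appendix also shows.
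\end{remark}

\subsection{Monotone Contractive Models}

The analyses of this algorithm in \cite{bertsekas,lixie} assume semilinearity. For the present proof, the basic hypotheses of contractive DP are enough.

\begin{assumption}[Monotone Contraction]\label{a3}
There is $\alpha\in(0,1)$ such that every $T_{k,\mu}$ is monotone and satisfies $\|T_{k,\mu}J-T_{k,\mu}J'\|\le\alpha\|J-J'\|$ on $\mathcal{B}(X)$.
\end{assumption}

\begin{theorem}\label{t3}
Inequality (\ref{lip}), Lemma \ref{l1}, and Theorems \ref{t1} and \ref{t2} hold with Assumption \ref{a3} in place of Assumption \ref{a1}, provided $M$ is replaced throughout by $M^+:=\max\{M,0\}$.
\end{theorem}

\begin{proof}
With $c:=M^+(J-J')\ge0$, Assumption \ref{a3} gives
\begin{align*}
T_{k,\mu}J\le T_{k,\mu}(J'+c\nu)\le T_{k,\mu}J'+\alpha c\nu.
\end{align*}
So (\ref{con}) holds with $M^+$ for $T_{k,\mu}$ and, on taking infima, for $T_k$. Also, $M^+$ is monotone and subadditive, and $M^+(y)\le\|y\|$ with equality if $y\ge0$. The proofs use no other property of $M$.
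\end{proof}

\subsection{Exact and Approximate Online Policy Iteration}

Approximate online PI starts from a policy $\mu_0$, keeps (\ref{alga}), and replaces (\ref{algb}) by $\|J_k-J_{k,\mu_k}\|\le\delta$ for $k\ge0$. The next result is Theorem~3 of \cite{lixie}, and its case $\epsilon=\delta=0$ is Theorem~2 there.

\begin{theorem}\label{t4}
Let Assumption \ref{a3} hold, and suppose that $\|J_{k,\mu}-J_{k+1,\mu}\|\le\gamma_1$ and $\|J_k^*-J_{k+1}^*\|\le\gamma_2$ for all $k$ and $\mu$. Then approximate online PI satisfies
\begin{align*}
\|J_{k,\mu_k}-J_k^*\|\le\alpha^k\|J_{0,\mu_0}-J_0^*\|+\frac{r_1}{1-\alpha},
\end{align*}
where $r_1:=\gamma_1+\gamma_2+(\epsilon+2\alpha\delta)/(1-\alpha)$.
\end{theorem}

\begin{proof}
Form $\Phi$ with $M^+$. By Lemma \ref{l1}(b), (c) and (\ref{lip}),
\begin{align*}
\|J_{k,\mu_{k+1}}-J_k^*\|&\le\alpha\Phi_{k,\mu_k}(J_k)+\frac{\epsilon}{1-\alpha}\\
&\le\alpha\|J_{k,\mu_k}-J_k^*\|+\frac{\epsilon+2\alpha\delta}{1-\alpha}.
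\end{align*}
The error $\|J_{k+1,\mu_{k+1}}-J_{k+1}^*\|$ exceeds the left-hand side by at most $\gamma_1+\gamma_2$. Iterating gives the claim.
\end{proof}

\section{Examples}\label{s4}

Both examples have a single state and $\nu=1$, so that cost functions are real numbers.

\begin{example}[Necessity of the Corrections]\label{e1}
Take one control, $T_{k,\mu}J=J/2$, $m_k=2$, and $\epsilon=\delta=\eta_2=\eta_3=0$. The tracking error is zero, and
\begin{align*}
\alpha=\tfrac12,\quad\beta=\tfrac14,\quad r=-\tfrac12J_0,\quad t'=\tfrac12J_0,\quad t=\tfrac14J_0.
\end{align*}
At $k=1$, the bound printed in \cite{lixie} equals
\begin{align*}
-\tfrac14J_0+\tfrac12J_0-\tfrac14J_0\big(\tfrac13+\tfrac12\big)=\tfrac1{24}J_0.
\end{align*}
This is negative for $J_0=-1$. Since $r>0$ in that case, correcting $c_1$ alone does not help. If only $t'$ is corrected to $t$, the bound becomes $-\frac5{24}J_0$, which is negative for $J_0=1$.
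\end{example}

\begin{example}[Control-Dependent Discounting]\label{e2}
Take two controls, with $H_k(x,1,J)=J/2$ and $H_k(x,2,J)=J/4$. Assumption \ref{a3} holds, but Assumption \ref{a1} fails by the shift identity in Remark \ref{r1}. The greedy control depends on the sign of $J$, so the shift invariance used in \cite{efroni} fails as well. Theorem \ref{t3} still applies.
\end{example}

\section{Conclusion}\label{s5}

Measured by the potential (\ref{pot}), a step of optimistic PI contracts by the factor $\alpha$, however many evaluation steps it contains. Approximation errors and drift then enter additively, as they do for value iteration. This yields the main tracking bound of \cite{lixie} from one recursion, with a smaller constant and under weaker hypotheses. The results of \cite{lixie} on cost iterates and on asynchronous algorithms have not been revisited here.

\section*{Appendix}

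\noindent{\em The Proof of Theorem \ref{t2}:}

{\em Initial potential.} Put $W:=T_{1,\mu_1}^{m_1}J_0$ and $A:=t+\alpha^{m_1}r/(1-\alpha)$. By (\ref{con}), $\Phi_{1,\mu_1}(W)\le A$. By Lemma \ref{l1}(b), the error at $k=1$ is therefore at most $A$, which gives (\ref{lx}) for $k=1$.

Now let $k\ge2$. Assumption \ref{a2} and (\ref{con}) give
\begin{align*}
\|V_1-W\|&\le(1+\alpha+\cdots+\alpha^{m_1-1})\eta_2,\\
M(T_{1,\mu_1}V_1-V_1)&\le\eta_2+\alpha^{m_1}M(T_{0,\mu_1}J_0-J_0)\\
&\le\eta_2+\alpha^{m_1}(r+\eta_2).
\end{align*}
Hence $\Phi_{1,\mu_1}(V_1)\le A+2\eta_2/(1-\alpha)$, and Theorem \ref{t1} yields
\begin{align}
\|J_{k,\mu_k}-J_k^*\|\le\alpha^{k-1}A+E+\frac{2\alpha\eta_2}{(1-\alpha)^2}.\label{mid}
\end{align}

{\em Constant terms.} Since $\alpha^{m_s}\le\alpha^{m_k}\le\beta$, we have $(1-\alpha)\alpha^{m_k}+\alpha-\alpha^{m_s}\ge\alpha(1-\beta)$. The last line of (\ref{lx}) is thus at least
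\begin{align*}
\frac{\alpha\varepsilon_1}{(1-\alpha)^2}+\frac{\epsilon+\eta_2+\eta_3+\alpha(\delta+\eta_2)}{1-\alpha},
\end{align*}
which equals the sum of the last two terms of (\ref{mid}).

{\em Transient terms.} It remains to show that
\begin{align*}
D:=\frac{(\alpha^{k-1+m_1}-\alpha^{\sigma_k})\,r}{1-\alpha}
\end{align*}
is at most the middle line of (\ref{lx}). We have $\sigma_k\ge k-1+m_1$, with equality if $m_s=1$. So $D\le0$ if $r\le0$ or $m_s=1$. Otherwise $c_1\ge\alpha r>0$. If $k=2$, then $D=\alpha^{m_1}(\alpha-\alpha^{m_2})r/(1-\alpha)\le c_1\beta$, which is at most the first term of that line. If $k\ge3$, then $D\le c_1\beta\alpha^{k-2}/(1-\alpha)$, which is at most the second term because $k-2\ge\lfloor k/2\rfloor$. This proves (\ref{lx}).

For the variant in Remark \ref{r3}, telescoping gives $t\le t'+r\sum_{i=1}^{m_1-1}\alpha^i$, so $A\le t'+\alpha r/(1-\alpha)$. Use this in the bound for $k=1$ and in (\ref{mid}).
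\hfill\rule{2mm}{2mm}

\end{document}
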